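# No Computable Convergence Rate for ICE-Learning of Presburger Invariants, Even When One Linear Inequality Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ICE-learner of Garg, Löding, Madhusudan and Neider for numerical invariants is strongly convergent, and it extends from octagonal constraints to arbitrary linear ones. We show that, after this extension, convergence cannot be given any computable rate, even for the simplest template.

From a Diophantine equation we construct a safe program with five integer variables, linear guards and affine assignments. If the equation is solvable, the program has an inductive invariant with *one linear inequality* per control location. Otherwise it has no invariant definable in Presburger arithmetic. The same holds for single loops over a larger, fixed number of variables, where the whole invariant is one inequality.

Hence no algorithmic teacher and learner with Presburger hypotheses converge within a computable number of rounds, measured in the size of the program, on programs promised to have such an invariant. The template learner fails to do so with any teacher, computable or not. We also prove that the existence of an invariant with one inequality per location is undecidable for two integer variables, which is the least possible number.

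## 1. Introduction

A safety proof for a program usually consists of an inductive invariant, and finding one is the main task of an automatic verifier. In the ICE framework of Garg, Löding, Madhusudan and Neider [5], a learner proposes invariants and a teacher refutes them. A refutation is an initial configuration that is missing, a bad configuration that is included, or a transition that leaves the proposed set.

The main guarantee in [5] is *strong convergence*: if the concept class contains an invariant, the learner finds one in finitely many rounds, whatever refutations it receives. Theorem 5.1 of [5] establishes this for Boolean combinations of octagonal constraints. The learner works through templates, each of which fixes a Boolean shape and a bound on the constants. The authors remark that linear constraints can be treated similarly. This is attractive because teacher and learner then both work in linear arithmetic, whereas white-box template methods produce non-linear constraints [3].

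**How far can strong convergence be improved?**

One would like to know how long to wait. Invariants with many atoms may take long to find, so the reasonable request is a bound in terms of the program and the number of atoms needed. For octagonal atoms there is a computable bound of this kind (Section 3).

We show that for linear atoms there is none, already for one atom. It does not help to let the learner read the program, use disjunctions, or conjecture arbitrary Presburger formulas. Call an invariant a *half-space invariant* if it consists of one linear inequality with integer coefficients at each control location. We prove the following for programs over the integers with linear guards and affine assignments.

- **A gap theorem.** No algorithm distinguishes five-variable programs that have a half-space invariant from those that have no Presburger invariant (Theorem 4.3). So invariant existence is undecidable for *every* class between these two extremes. This also holds for single loops in a fixed dimension (Corollary 4.4).
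- **No computable rate.** On programs that have a half-space invariant, no algorithmic teacher and learner with Presburger hypotheses admit a computable bound on the number of rounds (Theorem 5.1).
- **No teacher can help.** For learners that prefer short hypotheses, including the template learner, there is no computable bound even on the size of the *best possible* sample (Theorem 5.2).
- **Two variables.** The atoms of [5] have the form $s_1v_1+s_2v_2\le c$ with $s_1,s_2\in\{0,\pm1\}$. If $s_1,s_2$ are unrestricted, the existence of an invariant with one atom per location is undecidable for two-variable programs (Theorem 6.1).

**Related Work**

The closest results concern invariants with unboundedly many atoms. Shoham [14] proved that the existence of an invariant in quantifier-free linear integer arithmetic is undecidable. Monniaux proved the same for convex polyhedra, first using a polynomial guard [12] and recently for deterministic linear programs with six integer or rational variables [13]. From this line of work we take the plan of attaching to a computation a gadget that has a simple invariant only when the computation is bounded.

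These theorems do not bound the number of atoms. Indeed, Monniaux observes that over the reals such a bound makes the problem decidable [12, Remark 1]. We show that over the integers undecidability begins with one atom. The integer forms of both undecidability results follow from our gap theorem.

Chini and Furbach [2] give a counterexample-guided semi-algorithm for inductive half-spaces of Petri nets, and leave decidability open. Our programs use guards that Petri nets lack, so we do not settle their question. In termination analysis, Mitterwallner, Middeldorp and Thiemann [11] reduce Hilbert's tenth problem to the existence of linear interpretations for rewrite systems. Section 6 is in the same spirit.

On the learning side, Theorem 6.1 of [5] adapts an argument of Angluin [1] to exclude polynomial-time ICE-learners for a class of automata. Feldman, Immerman, Sagiv and Shoham [4] prove exponential query lower bounds for propositional systems. Those bounds come from hiding information from the learner, whereas Theorem 5.1 holds when the learner knows the program. Löding, Madhusudan and Neider [7] show in general that learners which choose a simplest consistent hypothesis converge. Theorem 5.2 limits that principle quantitatively.

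We use two classical devices. One is the method of Matiyasevich and Robinson [10] for reading the value of a polynomial from a digit of a large number. The other is the "big-$M$" method of integer programming.

## 2. Illustrative Examples

The construction combines two ideas, which the following programs show separately.

```
P1: n := 1;                      P2: input n >= 1;
    loop {                           (u,v) := (0,1);
      u := n; v := 0;                while (v <= n)
      while (u > 0)                    (u,v) := (2u+v, u+3v);
        (u,v) := (u-1, v+n);         while (0 < u <= v)
      if (v >= 100) halt;              (u,v) := (2u-v, v-u);
      n := n+1;                      assert not (0 <= v < u);
    }
```

Program P1 searches for an $n$ with $n^2\ge100$. The natural invariant of its inner loop, $nu+v=n^2$, is not linear. But to prove $n\le10$ we need to understand only the *last* iteration of the search, and there the linear fact $10u+v\ge100$ is enough.

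Suppose that guards keep $u$ and $v$ in a bounded range, and consider, for large $M$, the inequality
$$M(n-10)+(100-10u-v)\le0 .$$
It is true for $n<10$, false for $n>10$, and states the required fact for $n=10$. So one inequality can certify that a search stops. Its coefficients contain the solution that the search will find.

Program P2 turns "the search stops" into a safety question that does not mention the unknown bound. Its first loop drives $u/v$ up towards $\theta=(\sqrt5-1)/2$. Its second loop violates the assertion if started with $u/v>\theta$. When $n$ is bounded, a rational slope just below $\theta$ proves safety. When $n$ is unbounded, only the irrational slope $\theta$ will do, and Presburger arithmetic cannot express it.

## 3. ICE-Learning of Linear Invariants

A *program* $S$ has finitely many locations and $d$ integer variables. A *configuration* is a location together with a vector in $\mathbb Z^d$. The transitions are given by finitely many commands. Each command has a source and a target location, a guard that is a conjunction of linear inequalities, and an affine assignment. The *initial* and the *bad* configurations are given by Boolean combinations of linear inequalities. All coefficients are integers.

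An *annotation* assigns a subset of $\mathbb Z^d$ to each location, and we identify it with a set of configurations. It is an *invariant* if it contains the initial configurations, contains no bad one, and is closed under transitions. The program is *safe* if it has an invariant.

An annotation is *Presburger* if each of its sets is given by a first-order formula over $(\mathbb Z,+,<,0,1)$. It is a *half-space annotation* if each set is given by one inequality $a\cdot x\le c$ with $a\in\mathbb Z^d$ and $c\in\mathbb Z$. Whether a Presburger annotation is an invariant is decidable. We write $|S|$ and $|H|$ for the lengths of a program and an annotation over a fixed finite alphabet.

We use two classical theorems.

- **Davis, Putnam, Robinson and Matiyasevich** (see [9]). There are fixed $k,D\ge1$ for which it is undecidable whether a given $f\in\mathbb Z[t_1,\dots,t_k]$ of total degree at most $D$ has a zero in $\mathbb N^k$. We fix these $k$ and $D$, and call $f$ *solvable* if it has such a zero.
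- **Ginsburg and Spanier** [6]. Every Presburger-definable subset of $\mathbb Z^d$ is a finite union of sets $z_0+\mathbb Nz_1+\dots+\mathbb Nz_j$ with $z_i\in\mathbb Z^d$.

### 3.1 Convergence

A *constraint* of $S$ is an initial configuration (an example), a bad configuration (a counter-example), or a transition (an implication). An annotation *violates* it if it omits the example, contains the counter-example, or contains the source of the implication but not its target. A *sample* is a finite set of constraints. An annotation is *consistent* with a sample if it violates none of them. In each round the learner proposes an annotation. Unless this is an invariant, the teacher adds a violated constraint to the sample.

The *template learner* of [5] uses a computable sequence of finite sets of annotations, called templates. It proposes a consistent member of the first template that has one. In the octagonal version, the templates exhaust the Boolean combinations of octagonal constraints. In the linear version they exhaust the Boolean combinations of linear inequalities, and each template bounds the coefficients as well as the constants.

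This learner never repeats a refuted hypothesis, and never moves beyond a template that contains an invariant. So it converges, and the number of rounds is at most the total size of the templates up to that one.

For octagons this bound is effective, by a standard argument. Given $S$ and $j$, there are finitely many ways to choose a Boolean function of $j$ atoms at each location and the left-hand sides of these atoms. For each choice, the existence of constants that yield an invariant is a Presburger sentence, which we can decide. If it is true, we find the constants by search, locate a template containing the invariant, and compute the bound above. Taking the maximum over the programs of each length gives the following.

**Proposition 3.1.** *It is decidable whether a program $S$ has an invariant with at most $j$ octagonal atoms per location. If it has, the octagonal template learner succeeds within a number of rounds bounded by a computable function of $|S|$ and $j$.*

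## 4. One Inequality or No Presburger Invariant

Given $f$, we build a program $S_f$ with variables $n,w,b,u,v$. It consists of a *search*, modelled on P1, and a *probe*, modelled on P2.

### 4.1 Diophantine equations as tests

A *candidate* is a triple $\sigma=(n,w,b)$ with $1\le w\le n$ and $1\le b\le n$. We order candidates lexicographically, so that each has finitely many predecessors.

A *test* is a finite sequence of operations applied to a value $x$ that is initially $0$. The operations are
$$x\mapsto x+\lambda(\sigma),\qquad x\mapsto -x+\lambda(\sigma),\qquad x\mapsto ax,\qquad x\mapsto\lfloor x/a\rfloor,$$
where $\lambda$ is an integer affine form and $a$ is one of $w,b$. A candidate *passes* if the final value is non-negative. The test is *$K$-bounded* if, on every candidate, all its values satisfy $|x|\le Kn$. We now express the solvability of $f$ by bounded tests, using the coding of [10].

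**Coding.** Write $f=\sum_\alpha f_\alpha t^\alpha$, where $\alpha\in\mathbb N^k$ and $|\alpha|\le D$. Put
$$e_i=2(D+1)^{i-1},\qquad L=2(D+1)^k,\qquad \nu(\alpha)=\sum_i\alpha_ie_i .$$
The numbers $\nu(\alpha)$ are even, pairwise distinct, and smaller than $L$. Define
$$W_t(X)=1+\sum_i t_iX^{e_i},\qquad c(X)=X^{L+1}+X^{L-1}+\sum_\alpha \alpha!\,(D-|\alpha|)!\,f_\alpha X^{L-\nu(\alpha)},$$
and write $c(X)W_t(X)^D=\sum_j g_jX^j$. The multinomial theorem gives
$$W_t(X)^D=\sum_\alpha\frac{D!}{\alpha!\,(D-|\alpha|)!}\,t^\alpha X^{\nu(\alpha)} .$$
Separating even and odd exponents, we get
$$g_L=D!\,f(t),\qquad g_{L-1}=1 .$$

Let $\|c\|$ be the sum of the absolute values of the coefficients of $c$. Put $b_0=\|c\|k^D+1$ and $m=D+1$, and abbreviate $B=b^m$. By *digit $j$* of $y$ we mean $\lfloor y/b^j\rfloor\bmod b$. Consider these conditions on a candidate:

- **(C1)** $b\ge b_0$.
- **(C2)** $w-1<b^{mL}$, and digit $j$ of $w-1$ is zero for every $j<mL$ other than $me_1,\dots,me_k$.
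- **(C3)** $n=c(B)\,w^D$.
- **(C4)** Digits $mL,\dots,mL+m-1$ of $n$ are zero.

Assume (C1)–(C3). Condition (C2) says that $w=W_t(B)$ for some $t$ with $0\le t_i<b$. So $n=\sum_j g_jB^j$, and
$$\sum_j|g_j|\le\|c\|\,(kb)^D<B .$$
In particular $\bigl|\sum_{j\le L-2}g_jB^j\bigr|<B^{L-1}$. Since $g_{L-1}=1$, the sum $\sum_{j<L}g_jB^j$ lies strictly between $0$ and $B^L$. Therefore $\lfloor n/B^L\rfloor\equiv g_L\pmod B$. As $|g_L|<B$, condition (C4) holds exactly when $f(t)=0$.

Conversely, let $f(t)=0$. Choose $b\ge b_0$ larger than every $t_i$, and put $w=W_t(B)$ and $n=c(B)w^D$. Since $B>\|c\|$, we have $c(B)\ge B^L\ge b$. So $(n,w,b)$ is a candidate, and it satisfies (C1)–(C4).

**Tests.** Condition (C1) is tested by computing $b-b_0$. For the other conditions, let $y$ be one of $w-1$, $n-1$, $n$, so that $0\le y\le n$.

- To test $y<b^j$, load $y$, divide $j$ times by $b$, and negate.
- To test that digit $j$ of $y$ is zero, load $y$, divide $j+1$ times by $b$, and multiply $j+1$ times by $b$. Subtracting the result from $y$ gives $y\bmod b^{j+1}$. Then divide $j$ times by $b$, and negate.
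- To test $y\ge c(B)w^D$, write $c(X^m)=\sum_{i=0}^{p}C_iX^i$ with $p=m(L+1)$. Load $y$ and divide $D$ times by $w$. Then, for $i=0,\dots,p$, subtract $C_i$ and divide by $b$. The result is $\bigl\lfloor(\lfloor y/w^D\rfloor-c(B))/b^{p+1}\bigr\rfloor$, which is non-negative exactly when $y\ge c(B)w^D$. Appending $x\mapsto-x-1$ gives a test for $y<c(B)w^D$.

Condition (C3) is the conjunction of $n\ge c(B)w^D$ and $n-1<c(B)w^D$.

In tests of the first two kinds all values lie in $[-n,n]$. In the third kind they have absolute value at most $n+\|c\|+1$, because $|\lfloor x/a\rfloor|\le|x|$ for integers $x$ and $a\ge1$. With $K=b_0+\|c\|+2$ we have proved the following.

**Lemma 4.1.** *From $f$ one can compute $K\ge1$ and a finite list of $K$-bounded tests such that $f$ is solvable if and only if some candidate passes all of them. The number and kinds of the operations depend only on $k$ and $D$.*

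### 4.2 The probe

The probe has two locations, *up* and *down*. It is entered at *up* with $(u,v)=(0,1)$. Its commands are as follows.

| From | Guard | Assignment | To |
|---|---|---|---|
| up | $0\le v\le n$ | $(u,v):=(2u+v,\ u+3v)$ | up |
| up | $0\le n<v$ | none | down |
| down | $0<u\le v$ | $(u,v):=(2u-v,\ v-u)$ | down |

The bad configurations of $S_f$ are those at *down* with $0\le v<u$.

For a real number $r$, put $\delta=1-r-r^2$. If $(u',v')$ is the result of one loop step from $(u,v)$, then expanding both sides shows that
$$rv'-u'=(2-r)(rv-u)-\delta v\quad\text{at up},\tag{1}$$
$$rv'-u'=(2+r)(rv-u)+\delta v\quad\text{at down}.\tag{2}$$
For $r=\theta=(\sqrt5-1)/2$ we have $\delta=0$. So $u\le\theta v$ holds throughout every run of the probe, and no such run reaches a bad configuration.

**Bounded $n$.** Fix $N\ge1$ and let $r=\lfloor18N\theta\rfloor/(18N)$. Then $\tfrac12<r<\theta<\tfrac23$, and
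$$0<\delta=(\theta-r)(1+\theta+r)<\frac1{6N}.$$
Let $J_N$ be the annotation
$$\text{up: }\ rv-u\ge\frac n{2N},\qquad\qquad\text{down: }\ rv-u\ge0 .$$
Multiplying by $18N$ makes all coefficients integers.

This annotation contains every entry with $n\le N$, because $r>\frac12$. By (1) and the guard $0\le v\le n$, a loop step at *up* from a configuration in $J_N$ gives
$$rv'-u'\ \ge\ \frac43\cdot\frac n{2N}-\frac n{6N}=\frac n{2N}.$$
The move to *down* preserves $J_N$ because its guard gives $n\ge0$. The loop at *down* preserves it by (2). Finally, $0\le v<u$ implies $rv-u<0$, so $J_N$ contains no bad configuration.

**Unbounded $n$.** Let $I$ be an annotation that is closed under the probe, contains no bad configuration, and contains entries with arbitrarily large $n$. Let $Z$ be the set of pairs $(u,v)$ with $v\ge1$ that occur in $I$ at *down*.

Every pair in $Z$ satisfies $u\le\theta v$. To see this, consider a configuration at *down* with $v\ge0$ and $u>\theta v$. Either it is bad, or $0<u\le v$. In the second case a step leads to $0\le v'<v$ and, by (2), to $u'>\theta v'$. Since $v$ cannot decrease forever, a bad configuration is reached.

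The ratios $u/v$ in $Z$ also come arbitrarily close to $\theta$. The $i$-th iterate $(u_i,v_i)$ of the first loop has $u_i\ge0$ and $v_i\ge3^i$, and (1) gives $\theta v_i-u_i=\theta(2-\theta)^i$. So $u_i/v_i\to\theta$. An entry with value $n\ge 1$ puts the first iterate with $v_i>n$ into $Z$. Hence $Z$ contains infinitely many iterates.

Suppose that $I$ is Presburger. Then so is $Z$, and $Z$ is a finite union of sets $z_0+\mathbb Nz_1+\dots+\mathbb Nz_j$. Since $Z$ lies in the closed cone $\{v\ge0,\ u\le\theta v\}$, so does each of the finitely many vectors $z_i$. These are integer vectors and $\theta$ is irrational, so they all satisfy $u\le r'v$ for one common $r'<\theta$. Then all of $Z$ satisfies $u\le r'v$, a contradiction. We have shown:

**Lemma 4.2.** *For each $N\ge1$, the half-space annotation $J_N$ is closed under the probe, contains all entries with $n\le N$, and contains no bad configuration. No Presburger annotation that is closed under the probe and avoids the bad configurations contains entries with arbitrarily large $n$.*

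### 4.3 The search

The search runs the tests of Lemma 4.1 on one candidate after another. Its locations are *head*, *next*, *done*, and the locations of the tests. The only initial configuration of $S_f$ is at *head*, with $(n,w,b,u,v)=(1,1,1,0,0)$.

A test with $s$ operations has locations $q_0,\dots,q_s$, at which $u$ holds the current value. Operation $i$ leads from $q_{i-1}$ to $q_i$ as follows.

- An affine operation is the single assignment $u:=\pm u+\lambda(n,w,b)$.
- Multiplication by $a$ sets $v:=0$ and moves to a new location $q_i'$. There the program executes $(u,v):=(u-1,v+a)$ while $u>0$, and $(u,v):=(u+1,v-a)$ while $u<0$. When $u=0$, it sets $u:=v$ and moves to $q_i$.
- Division by $a$ sets $(u,v):=(0,u)$ and moves to a new location $q_i'$. There the program executes $(u,v):=(u+1,v-a)$ while $v\ge a$, and $(u,v):=(u-1,v+a)$ while $v<0$. When $0\le v<a$, it moves to $q_i$.

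Every loop step preserves $au+v$. The remaining commands are these.

- From *head*, the program either sets $u:=0$ and starts the first test, or sets $(u,v):=(0,1)$ and enters the probe.
- From $q_s$, if $u<0$, it moves to *next*. If $u\ge0$, it sets $u:=0$ and starts the following test, or moves to *done* after the last test. No command leaves *done*.
- From *next*, it replaces the candidate by its successor and moves to *head*. The successor is $(n,w,b+1)$ if $b<n$. It is $(n,w+1,1)$ if $b=n$ and $w<n$. It is $(n+1,1,1)$ if $b=w=n$.

Call a valuation *admissible* if $(n,w,b)$ is a candidate and $|u|,|v|\le Kn$. We add to every command of this subsection the guard that the valuations before and after it are admissible. Since assignments are affine, this is a conjunction of linear inequalities.

These guards never block a run from the initial configuration. If $x_0,\dots,x_s$ are the values of the current test, then in a multiplication loop $u$ moves monotonically from $x_{i-1}$ to $0$, and $v$ from $0$ to $x_i$. In a division loop $u$ moves monotonically from $0$ to $x_i$, and $v$ from $x_{i-1}$ into $[0,a)$. The tests are $K$-bounded, and $n$ never decreases.

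This completes the definition of $S_f$. It is safe by Section 4.2.

**If $f$ is not solvable,** every candidate fails some test. So *head* is reached with every candidate, and the probe is entered with every $n\ge1$. By Lemma 4.2, $S_f$ has no Presburger invariant.

**If $f$ is solvable,** fix a candidate $\tau=(N,w^*,b^*)$ that passes all tests. We construct a half-space invariant in three steps.

*Step 1: the iteration for $\tau$.* We give each search location $\ell$ an integer affine form $\varphi_\ell(u,v)$. Put $\varphi_{head}=\varphi_{done}=0$ and $\varphi_{next}=1$.

Consider a test, and let $x_0=0,x_1,\dots,x_s$ be its values on $\tau$. Define signs backwards from $\varepsilon_s=1$. Put $\varepsilon_{i-1}=-\varepsilon_i$ if operation $i$ has the form $x\mapsto-x+\lambda$, and $\varepsilon_{i-1}=\varepsilon_i$ otherwise. If operation $i$ multiplies or divides by $a$, let $A$ be the value of $a$ in $\tau$. Put
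$$\varphi_{q_i}=\varepsilon_i(x_i-u),\qquad
\varphi_{q_i'}=\begin{cases}\varepsilon_i(x_i-Au-v)&\text{for a multiplication,}\\ \varepsilon_i(x_{i-1}-Au-v)&\text{for a division.}\end{cases}$$
We claim that, from a configuration with $(n,w,b)=\tau$, every transition between search locations preserves the condition $\varphi_\ell\le0$.

- Starting a test sets $u=0=x_0$, so $\varphi_{q_0}=0$. Moving to *done* also gives the value $0$.
- An affine operation, a loop step, the entry to a division loop and the exit from a multiplication loop all leave the value of $\varphi$ unchanged.
- The entry to a multiplication loop multiplies the value by $A>0$.
- At the exit from a division loop, $u=\lfloor(Au+v)/A\rfloor$ and $x_i=\lfloor x_{i-1}/A\rfloor$. Since the floor is monotone, $\varepsilon_i(x_{i-1}-Au-v)\le0$ implies $\varepsilon_i(x_i-u)\le0$.
- At $q_s$ the condition gives $u\ge x_s\ge0$, so the move to *next* is disabled.
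- At *next* the condition is false, so there is nothing to check.

*Step 2: all other iterations.* For a candidate $\sigma=(n,w,b)$, put
$$\Lambda(\sigma)=N^2(n-N)+N(w-w^*)+(b-b^*).$$
If $n\le N$, then $|w-w^*|$ and $|b-b^*|$ are at most $N-1$. So $\Lambda(\sigma)$ is negative, zero or positive according as $\sigma<\tau$, $\sigma=\tau$ or $\sigma>\tau$. If $n>N$, then $\sigma>\tau$ and
$$\Lambda(\sigma)\ge N^2(n-N)-(N^2-1)\ge n-N>0 .$$
In both cases, $\sigma\ne\tau$ implies $(N+1)|\Lambda(\sigma)|\ge n$.

Choose an integer $\Gamma$ such that $|\varphi_\ell|\le\Gamma n$ for all $\ell$ and all admissible valuations. This is possible because $|u|,|v|\le Kn$ and $n\ge1$. Let $M=\Gamma(N+1)+1$, and annotate each search location $\ell$ with
$$M\Lambda(n,w,b)+\varphi_\ell(u,v)\le0.\tag{3}$$
On an admissible valuation with $\sigma\ne\tau$, we have $M|\Lambda|>\Gamma n\ge|\varphi_\ell|$. So on admissible valuations, (3) is equivalent to
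$$\sigma<\tau\quad\text{or}\quad(\sigma=\tau\ \text{ and }\ \varphi_\ell\le0).\tag{4}$$

*Step 3: invariance.* Annotate the probe with $J_N$. The initial configuration satisfies (4). Transitions between search locations connect admissible valuations, so we may check them against (4).

Those that keep $\sigma$ fixed preserve (4), trivially if $\sigma<\tau$ and by Step 1 if $\sigma=\tau$. At *next*, (4) forces $\sigma<\tau$. The successor is then at most $\tau$, and it satisfies (4) at *head*. At *head*, (4) gives $n\le N$, so the entry to the probe lands in $J_N$. Lemma 4.2 covers the remaining transitions and the bad configurations. This proves our main result.

**Theorem 4.3.** *From $f$ one can compute a safe program $S_f$ with five variables, whose set of locations depends only on $k$ and $D$, such that:*

*(a) if $f$ is solvable, then $S_f$ has a half-space invariant;*

*(b) if $f$ is not solvable, then $S_f$ has no Presburger invariant.*

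The only nondeterminism in $S_f$ is at *head*. It can be removed by adding a sixth, read-only input $j$ and entering the probe exactly when $n\ge j$. The proof is unchanged.

### 4.4 Single loops

The locations can be encoded in variables, much as in [12, Theorem 2]. Give each location $\ell$ a flag $z_\ell$ and a private copy $x_\ell$ of the five variables. Encode the configuration $(\ell,x)$ by $z_\ell=1$ and $x_\ell=x$, with all other variables zero. Let $S_f^\circ$ be the one-location program whose initial configurations, bad configurations and transitions are exactly the encodings of those of $S_f$. Its guards are linear, its assignments are affine, and its dimension does not depend on $f$.

A half-space annotation $(a_\ell\cdot x\le c_\ell)_\ell$ agrees on all encodings with the single inequality
$$\sum_\ell(a_\ell\cdot x_\ell-c_\ell z_\ell)\le0 .$$
Conversely, a Presburger invariant of $S_f^\circ$ pulls back to one of $S_f$. So (a) and (b) also hold for $S_f^\circ$.

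**Corollary 4.4.** *Let $\mathcal C$ be any class of Presburger annotations that contains all half-space annotations. It is undecidable whether a safe five-variable program has an invariant in $\mathcal C$. There is a fixed $d$ for which the same holds for safe one-location programs with $d$ variables.*

## 5. Lower Bounds on Convergence

We first consider teachers and learners that are algorithms and that complete each round on every program. Both may read the program.

**Theorem 5.1.** *Take any such teacher, any such learner with Presburger hypotheses, and any computable function $g$. There is a five-variable program $S$ with a half-space invariant on which the learner proposes no invariant in the first $g(|S|)$ rounds.*

*Proof.* Suppose not. Given $f$, simulate $g(|S_f|)$ rounds on $S_f$ and check each hypothesis. If one of them is an invariant, then $f$ is solvable by Theorem 4.3(b). If none is, then by assumption $S_f$ has no half-space invariant, and $f$ is not solvable by Theorem 4.3(a). This decides solvability, a contradiction. ∎

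### 5.1 Arbitrary teachers

Theorem 5.1 leaves open whether a teacher who already knows the invariant could convey it through a few well-chosen constraints. For the template learner this is impossible.

Call a learner with Presburger hypotheses *parsimonious* if there is a computable function $h$ with the following property. Whenever the sample is consistent with a half-space annotation $H$, every hypothesis that the learner may return has length at most $h(|H|)$. The learner itself need not be computable or deterministic.

The linear template learner is parsimonious for every computable schedule of templates and every behaviour of its solver. It never moves beyond the first template that contains $H$, and there are finitely many $H$ of each length. A learner that returns a shortest consistent Presburger annotation is also parsimonious.

**Theorem 5.2.** *For every parsimonious learner and every computable function $g$, there is a five-variable program $S$ with a half-space invariant such that the learner returns an invariant on no sample of at most $g(|S|)$ constraints of $S$.*

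*Proof.* For $N\ge1$, let $H_N$ be the half-space annotation of $S_f$ that has $n\le N$ at every search location and $J_N$ on the probe. By Lemma 4.2, the only constraints that $H_N$ violates are the transitions that raise $n$ from $N$ to $N+1$. So each constraint is violated by at most one $H_N$. A sample of at most $g(|S_f|)$ constraints is therefore consistent with some $H_N$ with $N\le g(|S_f|)+1$. On every such sample the hypothesis has length at most
$$\max\{\,h(|H_N|):1\le N\le g(|S_f|)+1\,\},$$
and this number is computable from $f$.

Suppose the theorem fails. By Theorem 4.3(a), whenever $f$ is solvable, $S_f$ then has a Presburger invariant of at most this length. By Theorem 4.3(b), it has none when $f$ is not solvable. Checking the finitely many annotations up to this length decides solvability, a contradiction. ∎

The theorem counts constraints, so it also applies to teachers who supply several per round. Both theorems hold for the single loops $S_f^\circ$ as well, with the same proofs. There the promised invariant is one inequality in a fixed dimension.

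### 5.2 The limit of the gap

Every $S_f$ has the invariant that is true on the search and says $u\le\theta v$ on the probe. One may ask for a reduction that also excludes invariants with irrational coefficients. There is none. Call an annotation *real-linear* if its sets are Boolean combinations of linear inequalities with real coefficients.

**Proposition 5.3.** *No algorithm maps each $f$ to a program that has a half-space invariant when $f$ is solvable and no real-linear invariant otherwise.*

*Proof.* We use the lexicographic description of limits of half-spaces (compare [8]). Every sequence of linear forms on a finite-dimensional real space has a subsequence $(\lambda_j)$ for which there are real linear forms $\mu_1,\dots,\mu_p$ with this property: for each $z$, the sign of $\lambda_j(z)$ is eventually the sign of the first non-zero $\mu_i(z)$, or zero if there is none.

This follows by induction on the dimension. If infinitely many forms are zero, keep those. Otherwise scale the non-zero forms to norm one, and pass to a subsequence with a limit $\mu_1\neq0$. This settles every $z\notin\ker\mu_1$. Apply the induction hypothesis to $\ker\mu_1$, and extend the resulting forms to the whole space.

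Now suppose that every sample of a program is consistent with some half-space annotation. Enumerate the constraints, and choose for each $j$ such an annotation that is consistent with the first $j$. Apply the fact above at each location, viewing $a\cdot x-c$ as a linear form in $(x,1)$. A subsequence of the annotations converges pointwise to a real-linear annotation. Each constraint involves at most two configurations and is eventually satisfied, so the limit is an invariant.

Under a reduction as in the statement, $f$ would thus be unsolvable exactly when some sample is inconsistent with all half-space annotations. For a given sample this is decidable, since its conditions on the coefficients are linear. Unsolvability would then be semi-decidable. As solvability is semi-decidable too, it would be decidable. ∎

## 6. Two Variables

If the invariant itself must be a half-space annotation, two variables suffice for undecidability, and real coefficients make no difference. Here the solution of the equation is stored in the slopes of the half-planes.

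**Theorem 6.1.** *It is undecidable whether a two-variable program has a half-space invariant. This remains true if the inequalities may have real coefficients. For one variable the problem is decidable.*

*Proof.* In one integer variable every inequality is equivalent to an octagonal one, so Proposition 3.1 applies.

For two variables, we reduce from solvability in positive integers of systems of equations of the forms $X=1$, $X+Z=Y$ and $XY=Z$. This problem is undecidable: shift the unknowns of $f$ by one, write $f=0$ as an equation between two non-zero polynomials with non-negative coefficients, and name all subterms.

Write $\ell(x,y)$ for the configuration at location $\ell$ with values $x,y$. Each unknown $X$ has locations $R_X$, $T_{X,1}$ and $T_{X,-1}$. The configurations $R_X(0,0)$ and $R_X(1,1)$ are initial, and $R_X(0,1)$ is bad. If $X=1$ is an equation, then $R_X(1,2)$ is also bad. For $\varepsilon=\pm1$ and all $x,y$ there are transitions
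$$R_X(x,y)\to R_X(2x,2y),\tag{5}$$
$$R_X(2\varepsilon,y)\to T_{X,\varepsilon}(y,0),\qquad T_{X,\varepsilon}(x,y)\leftrightarrow T_{X,\varepsilon}(x-2,y+1),\qquad T_{X,\varepsilon}(-1,y)\to R_X(\varepsilon,y).\tag{6}$$
Each equation $X+Z=Y$ or $XY=Z$ has its own location $E$, with transitions
$$R_X(x,y)\to E(x,y),\qquad R_Z(1,y)\leftrightarrow E(0,y).\tag{7}$$
For a sum we add
$$R_Y(1,y)\leftrightarrow E(1,y),\tag{8}$$
and for a product we add
$$R_Y(1,y)\to E(-y,0),\qquad E(x,1)\to R_Y(1,1-x).\tag{9}$$

*From a solution to an invariant.* Use the annotation
$$R_X:\ y\le Xx,\qquad T_{X,\varepsilon}:\ x+2y\le2\varepsilon X,\qquad E:\ y\le Xx+Z .$$
All checks are immediate except two, which use integrality. In (6), $2y-1\le2\varepsilon X$ implies $y\le\varepsilon X$. In (9), $1\le Xx+XY$ implies $x+Y\ge1$, that is, $1-x\le Y$.

*From an invariant to a solution.* Take an invariant with one inequality per location, possibly with real coefficients. At $R_X$ it contains $(0,0)$ and not $(0,1)$, so it has the form $y\le\alpha x+\beta$ with $\beta\ge0$. By (5), each of its points satisfies $y\le\alpha x+\beta/2^i$ for all $i$. Hence its integer points are exactly those with $y\le\alpha x$.

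By (6), $R_X(2\varepsilon,2y-1)$ leads to $R_X(\varepsilon,y)$. So $y-\frac12\le\varepsilon\alpha$ implies $y\le\varepsilon\alpha$ for every integer $y$. Thus $\alpha$ and $-\alpha$ both have fractional part less than $\frac12$, which forces $\alpha$ to be an integer. Assign this integer to $X$. It is positive because $R_X(1,1)$ is initial, and it equals $1$ if $R_X(1,2)$ is bad.

By (7), the set at $E$ contains $(0,y)$ exactly when $y\le Z$. So it has the form $y\le\alpha'x+\beta'$ with $\lfloor\beta'\rfloor=Z$. It also contains $(x,Xx)$ for all $x\in\mathbb Z$, which forces $\alpha'=X$. Its integer points are therefore those with $y\le Xx+Z$.

For a sum, (8) now gives $Y=X+Z$. For a product, the invariant contains $R_Y(1,Y)$, hence $E(-Y,0)$, and so $XY\le Z$. It omits $R_Y(1,Y+1)$, hence omits $E(-Y,1)$, and so $Z\le XY$. All equations hold. ∎

## 7. Conclusions

For octagonal atoms, strong convergence comes with a computable bound in terms of the program and the number of atoms. For linear atoms over the integers it does not, even when one inequality is enough. Neither richer Presburger hypotheses nor access to the program restores such a bound, and a better choice of refutations cannot restore it for the template learner.

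Two questions remain. We do not know whether the gap of Theorem 4.3 can be achieved with fewer than five variables. We also do not know whether some sound verifier that always terminates can prove every program that has a half-space invariant. By Theorem 4.3, such a verifier would have to accept some programs that have no Presburger invariant. Section 5.2 suggests lexicographic half-spaces with real coefficients as its certificates.
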